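# A Short Proof of the Exact Characterization of Greedy Structures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Helman, Moret, and Shapiro proved that, among finite accessible set systems, matroid embeddings are precisely those on which the greedy algorithm optimizes every linear objective. We give a short, self-contained proof of the full three-way equivalence in their theorem. One lemma about ties serves both directions. It lets us read the axioms of a matroid embedding off zero-one weights, and it shows that all greedy bases are optimal once all optimal bases are known to be greedy.

## 1 Introduction

Deciding when the greedy algorithm can be trusted is a classical problem. For hereditary set systems and linear objectives, Rado [9], Gale [4], and Edmonds [3] showed that the answer is given by matroids. Korte and Lovász [8] settled the case of greedoids by means of a strong exchange axiom. Szeszlér [10] has extended their result to other objectives, and Abdulaziz et al. [1] have verified it formally, but both works remain within greedoids. Helman, Moret, and Shapiro [6] assumed only accessibility and obtained an exact characterization, the *matroid embeddings*. Theirs is the simplest proof of the full theorem known to us.

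That proof derives the axioms from four specially designed weight assignments. Each must be positive, must force the choices of the algorithm, and must control which bases are optimal. The converse takes two arguments by extremal counterexample, one to show that greedy bases are optimal and one to show that optimal bases are greedy.

Much of this work is caused by ties. We dispose of ties once, in a lemma that uses none of the axioms, with two consequences:

1. the four designed assignments give way to indicator functions, with no magnitudes to choose or compare; and
2. the two extremal arguments give way to one direct exchange step.

Several ingredients are borrowed. The exchange step comes from [6] and descends from the strong exchange axiom of [8]. Obtaining the matroid property from two objectives that share one execution of the algorithm also comes from [6], where that part of the theorem is credited to Helman [5]. Perturbation is a standard way to break ties (see Charnes [2]), and our increments $\epsilon/i$ appear in one of the assignments of [6]. Our contribution is to isolate the perturbation as a lemma and let it carry both directions. No earlier result is assumed, not even the theorem of Rado, Gale, and Edmonds.

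We begin by fixing the terminology, then prove the lemma and the theorem. We end with a corollary on zero-one objectives and a few remarks.

## 2 Preliminaries

The notions below are those of [6], except that we also give a name to an execution of the algorithm.

Throughout, $S$ is a finite set and $\mathcal{C}$ is a family of subsets of $S$, called *feasible sets*. We write $X + x$ for $X \cup \{x\}$ and $X - x$ for $X - \{x\}$, reserve $\subset$ for proper inclusion, and put
$$ext(X) = \{\, x \in S - X \mid X + x \in \mathcal{C} \,\}.$$
The pair $(S, \mathcal{C})$ is an *accessible set system* when it satisfies:

*(trivial axiom)* The empty set is feasible.

*(accessibility axiom)* Each non-empty feasible set $X$ has an element $x$ with $X - x$ feasible.

Thus the elements of a feasible set can be listed so that every prefix is feasible. A *basis* is a feasible set that is maximal under inclusion. The *hereditary closure* $\mathcal{C}^*$ consists of all subsets of feasible sets, so its maximal members are the bases. It is a *matroid* when it satisfies:

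*(exchange axiom)* Whenever $X, Y \in \mathcal{C}^*$ and $|Y| < |X|$, some $x \in X - Y$ has $Y + x \in \mathcal{C}^*$.

In that case all bases have the same size, and every member of $\mathcal{C}^*$ of that size is a basis.

A *weight assignment* $w\colon S \to \mathbb{R}$ determines the linear objective $w(X) = \sum_{x \in X} w(x)$. A basis is *optimal* under $w$ if no basis has larger weight. For $U \subseteq S$, the *indicator* $\chi_U$ assigns weight 1 to the elements of $U$ and weight 0 to all others.

**Definition 1.** A *run* under $w$ is a sequence $x_1, \ldots, x_k$ such that each $x_i$ is a heaviest element of $ext\{x_1, \ldots, x_{i-1}\}$ and $ext\{x_1, \ldots, x_k\}$ is empty. Its *output* is the set $\{x_1, \ldots, x_k\}$. A basis is *greedy* under $w$ if it is the output of some run under $w$. $\square$

The runs are the executions of the best-in greedy algorithm, with ties broken in every possible way. Any initial sequence of greedy choices can be completed to a run, but the output need not be a basis.

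## 3 A Short Proof of the Characterization

The characterization rests on two axioms from [6]:

*(extensibility axiom)* If $A$ is feasible, $B$ is a basis, and $A \subset B$, then $B$ meets $ext(A)$.

*(closure-congruence axiom)* If $A$ is feasible, $x, y \in ext(A)$, and $E \subseteq S - A - ext(A)$, then $(A \cup E) + x \in \mathcal{C}^*$ implies $(A \cup E) + y \in \mathcal{C}^*$.

**Definition 2.** An accessible set system $(S, \mathcal{C})$ is a *matroid embedding* if it satisfies these two axioms and $\mathcal{C}^*$ is a matroid. $\square$

Our lemma passes from the success of *some* run to the success of *every* run.

**Lemma 1.** Let $w$ be a weight assignment. Suppose that some greedy basis is optimal under each assignment that strictly exceeds $w$ on every element. Then every run under $w$ outputs a basis that is optimal under $w$. $\square$

**Proof:** Let $x_1, \ldots, x_k$ be a run under $w$, with output $G$, and list the rest of $S$ as $x_{k+1}, \ldots, x_n$. For $\epsilon > 0$, put
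$$w_\epsilon(x_i) = w(x_i) + \epsilon/i.$$
Among the candidates at step $i$, the element $x_i$ was already a heaviest one, and it receives a larger increment than any other. Hence $x_1, \ldots, x_k$ is the only run under $w_\epsilon$. By hypothesis, then, $G$ is a basis and $w_\epsilon(G) \geq w_\epsilon(B)$ for every basis $B$. Let $\epsilon$ tend to 0.

*Q.E.D.*

**Theorem 1** (Helman, Moret, and Shapiro). For a finite accessible set system $(S, \mathcal{C})$, these three conditions are equivalent:

1. Under each positive weight assignment, some greedy basis is optimal.
2. The system is a matroid embedding.
3. Under each real weight assignment, a basis is greedy if and only if it is optimal.

$\square$

**Proof:**

$(1) \Longrightarrow (2)$ By Lemma 1, every run under an indicator outputs an optimal basis. In particular, *for $I \in \mathcal{C}^*$, every run under $\chi_I$ outputs a basis containing $I$*, since some basis contains $I$. By accessibility, such a run may begin by building any feasible set $A \subseteq I$, because the elements of $A$ all have the largest weight.

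*Extensibility.* Given $A \subset B$ as in the axiom, take $I = B$ and a run that begins by building $A$. Its output is $B$, so the element chosen just after $A$ lies in $B \cap ext(A)$.

*Closure-congruence.* Given $A, x, y, E$ as in the axiom, with $(A \cup E) + x \in \mathcal{C}^*$, take $I = A \cup E \in \mathcal{C}^*$. All elements of $ext(A)$ have weight 0, so a run may build $A$ and then choose $y$. Its output contains $I + y$, which is therefore in $\mathcal{C}^*$.

*Exchange.* Given $X, Y \in \mathcal{C}^*$ with $|Y| < |X|$, build a feasible set by choosing at each step from $Y$ if possible, otherwise from $X$ if possible, and otherwise arbitrarily, until no extension remains. This is a run under both $\chi_Y$ and $\chi_{X \cup Y}$. Its output therefore contains $Y$ and, since some basis contains $X$, at least $|X|$ elements of $X \cup Y$. As $|X| > |Y|$, it contains $Y + x$ for some $x \in X - Y$, so $Y + x \in \mathcal{C}^*$.

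$(2) \Longrightarrow (3)$ Let $B$ be an optimal basis under $w$ and let $A \subset B$ be feasible. We claim that *$B$ contains a heaviest element of $ext(A)$*.

By extensibility, there is some $x \in B \cap ext(A)$. Let $y$ be a heaviest element of $ext(A)$; we may assume $y \notin B$. Put $I = B - ext(A)$, so that $A \subseteq I \subset B$. Since $I + x \subseteq B$, closure-congruence with $E = I - A$ gives $I + y \in \mathcal{C}^*$. Use the exchange axiom to add elements of $B$ to $I + y$ until its size is $|B|$. The result is a basis $B + y - z$, where $z \in B - I = B \cap ext(A)$. Since $B$ is optimal, $w(z) \geq w(y)$, which proves the claim.

By the claim, a run can start from $\emptyset$ and stay inside $B$ until it has built all of $B$. Thus every optimal basis is greedy, whatever the weights. Optimal bases always exist, so the hypothesis of Lemma 1 holds for every $w$, and hence every greedy basis is optimal.

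$(3) \Longrightarrow (1)$ An optimal basis exists, and by (3) it is greedy.

*Q.E.D.*

## 4 Zero-One Objective Functions

The proof also identifies a finite family of objectives on which it suffices to test the algorithm. For hereditary systems this fact is classical; see Edmonds [3] and Korte and Hausmann [7].

**Corollary 1.** A finite accessible set system $(S, \mathcal{C})$ is a matroid embedding if and only if, for each $U \subseteq S$, every run under $\chi_U$ outputs an optimal basis. $\square$

**Proof:** A matroid embedding has this property by Theorem 1 and Lemma 1. Conversely, this property is the only consequence of (1) that we used to derive (2).

*Q.E.D.*

In the corollary, "every run" cannot be weakened to "some run."

**Example 1.** Take $S = \{a, b, c\}$ and $\mathcal{C} = \{\emptyset, \{a\}, \{b\}, \{a, b\}, \{b, c\}\}$, a system from [6]. If $a \in U$, then $a, b$ is a run under $\chi_U$ with optimal output. If $a \notin U$, then $b, c$ is such a run. Yet the system is not a matroid embedding, since $a, b$ is also a run under $\chi_{\{c\}}$ and misses $c$. The perturbation of Lemma 1, with $\epsilon = 1$, turns this tie into a violation of condition (1). Under the weights $1, \frac12, \frac43$ on $a, b, c$, the only greedy basis is $\{a, b\}$ and the only optimal basis is $\{b, c\}$. $\square$

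## 5 Conclusion

We have proved the characterization of matroid embeddings with one perturbation and one exchange step. Each axiom corresponds to a freedom that the algorithm has under zero-one weights. It may start with any feasible part of a basis (extensibility), choose any of several worthless extensions (closure-congruence), or serve two nested sets at once (exchange).

Helman, Moret, and Shapiro also treat consistent objectives, bottleneck objectives, and hereditary languages, which we have not considered. Lemma 1 depends on the fact that a small change in a linear objective can single out any given run. Which other families of objectives admit such a perturbation?

## 6 References

1. M. Abdulaziz, T. Ammer, S. Meenakshisundaram, and A. Rimpapa, "A formal analysis of algorithms for matroids and greedoids," arXiv:2505.19816 (2025).

2. A. Charnes, "Optimality and degeneracy in linear programming," *Econometrica* **20** (1952), pp. 160–170.

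3. J. Edmonds, "Matroids and the greedy algorithm," *Math. Programming* **1** (1971), pp. 127–136.

4. D. Gale, "Optimal assignments in an ordered set: an application of matroid theory," *J. Combin. Theory* **4** (1968), pp. 176–180.

5. P. Helman, A theory of greedy structures based on k-ary dominance relations, Tech. Rep. CS89-11 (1989), Dept. of Computer Science, U. of New Mexico.

6. P. Helman, B.M.E. Moret, and H.D. Shapiro, "An exact characterization of greedy structures," *SIAM J. Discr. Math.* **6** (1993), pp. 274–283.

7. B. Korte and D. Hausmann, "An analysis of the greedy heuristic for independence systems," *Ann. Discr. Math.* **2** (1978), pp. 65–74.

8. B. Korte and L. Lovász, "Greedoids and linear objective functions," *SIAM J. Alg. Disc. Meth.* **5** (1984), pp. 229–238.

9. R. Rado, "Note on independence functions," *Proc. London Math. Soc.* **7** (1957), pp. 300–320.

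10. D. Szeszlér, "New polyhedral and algorithmic results on greedoids," *Math. Programming* **185** (2021), pp. 275–296.
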